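\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\mathtt{Tr}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\Da}{\mathsf{D}_{\mathsf a}}
\newcommand{\Db}{\mathsf{D}_{\mathsf b}}
\newcommand{\Damin}{\mathsf{D}_{\mathsf a\min}}
\newcommand{\Dbmin}{\mathsf{D}_{\mathsf b\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Distortion Bounds for Indirect Source Retrieval:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

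\begin{abstract}
A white Gaussian bandpass signal on a finite interval is hidden from an observer, who takes noisy samples of $k$ copies of it at times fixed in advance. The copies carry independent white Gaussian perturbations of the same band and of a common variance. Mohammadi, Fallah and Marvasti gave lower bounds on the mean square error of recovering the hidden signal and of recovering the copies, together with optimal sampling times at low and high rates. Their proofs rest on majorization, on operator inequalities and on a reverse majorization theorem developed for the purpose.

We prove these bounds, and the optimality of the same sampling times, using only orthogonal projections. The two low rate bounds follow from counting the dimensions spanned by the samples. The two high rate bounds follow from Bessel's inequality for $k+1$ explicit vectors. No matrix is inverted or diagonalized.

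One claim of the original paper needs a correction. When every copy is sampled above the Nyquist rate, its bound for the hidden signal is tight only if the ratio of sample count to sampling noise variance is the same for all copies. Our argument gives a stronger bound, which uniform sampling attains throughout that region.
\end{abstract}

\section{Introduction}
Suppose that several sensors each see a distorted version of one source, and that each can report only a limited number of noisy samples. One would like to know when the sensors should sample, and how well the source can then be recovered. For a Gaussian model, these questions were studied by Mohammadi, Fallah and Marvasti \cite{MFM}. This paper gives an elementary proof of their two main theorems.

\subsection*{A. System model}
The model is that of \cite{MFM}. Fix integers $1\le N_1\le N_2$, and put $N=N_2-N_1+1$ and $\omega=2\pi/T$. Let $\q(t)\in\mathbb R^{2N}$ be the column vector with entries $\cos(\ell\omega t)$ and $\sin(\ell\omega t)$ for $N_1\le \ell\le N_2$. The remote signal and its $k$ corrupted versions are
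\[
S(t)=\q(t)^\T\X,\qquad S_i(t)=\q(t)^\T\X_i,\qquad \X_i=\X+\Del_i,\qquad t\in[0,T],
\]
where $\X\sim\mathcal N(0,I)$, $\Del_i\sim\mathcal N(0,\eta I)$ and $\eta>0$. The signal $S_i$ is sampled at $m_i$ deterministic times $t_{ij}$, which gives the observations
\[
Y_{ij}=S_i(t_{ij})+Z_{ij},\qquad Z_{ij}\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i>0,\qquad 1\le j\le m_i .
\]
The vector $\X$, the vectors $\Del_i$ and the noises $Z_{ij}$ are mutually independent. A hat denotes conditional expectation given all $m=\sum_i m_i$ samples, \emph{i.e.,} the minimum mean square error (MMSE) estimate. The two distortions are
\[
\Da=\frac1T\int_0^T\E|S(t)-\hat S(t)|^2dt,\qquad
\Db=\frac1T\int_0^T\sum_{i=1}^k\E|S_i(t)-\hat S_i(t)|^2dt .
\]
Their minima over the sampling times are written $\Damin$ and $\Dbmin$.

\subsection*{B. Related works}
\emph{Sampling and distortion:} The closest work is \cite{MFM}, whose proofs are the only ones we know for this model. All our references to it concern the arXiv text. It extends the single-signal results of Mohammadi and Marvasti \cite{MM}. The optimal sampling sets used below, and Facts \ref{f1}--\ref{f3} of Section \ref{sec:facts}, come from these two papers.

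\emph{Degrees of freedom:} In linear inverse problems it is standard to divide $m$ measurements into degrees of freedom for signal and for noise; see Rodgers \cite[Ch.~2]{Rodgers}. Trace forms of this identity also occur in \cite{MM} and in the proof of \cite[Theorem 3]{MFM}. Our low rate proof uses the identity twice, for all the sensors together and for each sensor alone, and compares the results. Charging each sensor for what it reveals about its own noise is a familiar idea from the converses for the Gaussian CEO problem \cite{Oohama,PTR}.

\emph{Bayesian lower bounds:} Testing an estimation error against variables orthogonal to the data is the method behind the bounds of Van Trees \cite{VanTrees} and of Weinstein and Weiss \cite{WW}; see \cite{GL} for trace versions. Our high rate proof is an instance of this method. None of the results of these works is assumed below.

\subsection*{C. Our contributions}
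We prove all the lower bounds in Theorems 1 and 2 of \cite{MFM}, for arbitrary sampling rates, and the optimality of the sampling times given there.

\textbf{Low sampling rate region ($m\le N$):} We obtain the same optimal distortions as \cite{MFM}. The reverse majorization inequality \cite[Theorem 3]{MFM}, which is the main tool there, is neither used nor reproved.

\textbf{High sampling rate region ($m_i>2N_2$ for all $i$):} We obtain the same value of $\Dbmin$. The value of $\Damin$ asserted in \cite{MFM} is correct exactly when all the ratios $m_i/\sigma_i^2$ are equal. That assertion therefore cannot be proved as stated. We replace it by a formula that holds in the whole region.

\subsection*{D. Proof Techniques}
The proofs in \cite{MFM} write each distortion as a trace involving an inverse matrix and treat four bounds separately. Besides reverse majorization, they use block majorization, the matrix arithmetic--harmonic mean inequality, operator monotonicity and convexity, a permutation of Kronecker factors, and a determinant formula.

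We work with the random variables themselves, and two arguments replace all of these tools. First, $m$ samples explain exactly $m$ units of normalized variance, shared between the signal and the disturbances. Pooling the sensors can only reveal more about the disturbances, so the share of the signal is at most the sum of the shares that the sensors obtain alone. Second, there are $k+1$ random vectors that are uncorrelated with the samples and whose inner products do not depend on the sampling times. Projecting the errors onto them gives the high rate bounds in closed form. Each argument treats $\Da$ and $\Db$ together.

\subsection*{E. Notation and Organization}
Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and sums over $i$ run from $1$ to $k$. Section \ref{sec:main} states the results, Section \ref{sec:form} collects four elementary facts, and Section \ref{sec:proofs} contains the proofs.

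\section{Main Results}\label{sec:main}
As in \cite{MFM}, let $\phi_i=\frac{m_i}{2\sigma_i^2}+\frac1\eta$ and $\Phi_p=\sum_i\phi_i^p$. We also put
\[
\gamma_i=\frac{Nm_i}{(1+\eta)N+\sigma_i^2},\qquad \gamma=\sum_i\gamma_i,\qquad
\psi=1+\frac k\eta-\frac{\Phi_{-1}}{\eta^2}.
\]
Since $\phi_i\ge1/\eta$, we have $\psi\ge1$. Two sampling schemes will appear:
\begin{itemize}
\item \emph{Scheme L}, for $m\le N$: the $m$ times $t_{ij}$ are any distinct points of $\{0,T/N,\dots,(N-1)T/N\}$.
\item \emph{Scheme H}, for $m_i>2N_2$ for all $i$: each signal is sampled uniformly, $t_{ij}=(j-1)T/m_i$.
\end{itemize}

\begin{theorem}[Remote signal]\label{thm:a}
In the model of Section 1.A, for all $m_1,\dots,m_k$ and all sampling times,
\begin{align}
\Da&\ge N-\frac\gamma2,\label{aL}\\
\Da&\ge \frac N\psi.\label{aH}
\end{align}
Scheme L gives equality in \eqref{aL}, and Scheme H gives equality in \eqref{aH}. Hence each scheme is optimal in its region, and there $\Damin$ equals the larger of the two bounds.
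\end{theorem}

\begin{theorem}[Corrupted signals]\label{thm:b}
In the same model, for all $m_1,\dots,m_k$ and all sampling times,
\begin{align}
\Db&\ge Nk(1+\eta)-\big((1+\eta)^2+k-1\big)\frac\gamma2,\label{bL}\\
\Db&\ge N\Phi_{-1}+\frac{N\Phi_{-2}}{\eta(\eta+k)-\Phi_{-1}}.\label{bH}
\end{align}
Scheme L gives equality in \eqref{bL}, and Scheme H gives equality in \eqref{bH}. Hence each scheme is optimal in its region, and there $\Dbmin$ equals the larger of the two bounds.
\end{theorem}

Section \ref{sec:low} proves \eqref{aL} and \eqref{bL}, and Section \ref{sec:high} proves \eqref{aH} and \eqref{bH}, each with its equality case. Theorem \ref{thm:b} is Theorem 2 of \cite{MFM}. Theorem \ref{thm:a} implies the corrected form of Theorem 1 of \cite{MFM}, as shown in Section \ref{sec:cor}:

\begin{corollary}\label{cor}
For all $m_1,\dots,m_k$,
\begin{equation}
\Damin\ge\max\left(N-\frac\gamma2,\ \frac{N}{1+\frac k\eta-\frac{k^2}{\eta^2}\Phi_1^{-1}}\right).\label{old}
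\end{equation}
Equality holds if $m\le N$. If $m_i>2N_2$ for all $i$, equality holds if and only if all the ratios $m_i/\sigma_i^2$ are equal.
\end{corollary}

\begin{remark}
As in the proofs of \cite{MFM}, optimality of a scheme means that it attains the minimum. The optimal times are not unique: the proofs below apply unchanged if all times are shifted by a constant modulo $T$.
\end{remark}

\emph{Discussion 1:} In \cite{MFM}, equality in \eqref{old} is claimed whenever all $m_i>2N_2$. For a counterexample, take
\[
N_1=N_2=1,\quad k=2,\quad \eta=1,\quad (\sigma_1^2,\sigma_2^2)=(1,2),\quad m_1=m_2=4 .
\]
Then $(\phi_1,\phi_2)=(3,2)$ and $\Damin=6/13$, whereas the right side of \eqref{old} is $\max(-1/6,\,5/11)=5/11$. The loss occurs in \cite[Sec.~4.2]{MFM}, where the arithmetic--harmonic mean inequality is applied to $k$ matrices. Under uniform sampling these are $(\eta\phi_i)^{-1}I$, so that step is an equality only when the $\phi_i$ coincide.

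\emph{Discussion 2:} The correction affects how a sample budget should be divided in the high rate region. Formula \eqref{old} suggests maximizing $\Phi_1$, and so giving every spare sample to the least noisy sensor, as recommended in \cite{MFM}. By Theorem \ref{thm:a}, one should instead minimize $\Phi_{-1}$. In the example above with a budget of ten samples, the split $(m_1,m_2)=(7,3)$ has $\Phi_{-1}=50/63$, and the split $(5,5)$ does better, with $\Phi_{-1}=46/63$.

\section{Problem Formulation}\label{sec:form}
Let $Q_i$ be the matrix with rows $\q(t_{ij})^\T$. Collecting the samples and the noises of the $i$th signal into vectors, we have
\[
\Y_i=Q_i(\X+\Del_i)+\Z_i .
\]

\subsection{Reconstruction as a projection}
All variables are centered and jointly Gaussian. The hat therefore acts on each coordinate as the orthogonal projection onto the linear span of the samples, for the inner product $\E[UV]$. Write $\R=\X-\hat\X$ and $\R_i=\X_i-\hat\X_i$ for the errors. Since $\frac1T\int_0^T\q(t)\q(t)^\T dt=\frac12I$, Pythagoras' theorem gives
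\begin{align}
2\Da&=\E\|\R\|^2=2N-\E\|\hat\X\|^2,\label{Da}\\
2\Db&=\sum_i\E\|\R_i\|^2=2Nk(1+\eta)-\sum_i\E\|\hat\X_i\|^2.\label{Db}
\end{align}

\subsection{Some helpful facts}\label{sec:facts}
\begin{enumerate}[label=(\roman*)]
\item\label{f1} We have $\|\q(t)\|^2=N$ for all $t$. Thus $\E Y_{ij}^2=(1+\eta)N+\sigma_i^2$ and $\tr(Q_iQ_i^\T)=Nm_i$.

\item\label{f2} Under Scheme L the samples are uncorrelated. Indeed, the covariance of two different samples, taken at times $s$ and $t$, is $1$ or $1+\eta$ times
$\q(s)^\T\q(t)=\sum_{\ell=N_1}^{N_2}\cos(\ell\omega(s-t))$.
Here $\omega(s-t)=2\pi r/N$ with $r$ an integer and $0<|r|<N$. The sum vanishes because $\ell$ runs over all residues modulo $N$.

\item\label{f3} Under Scheme H we have $Q_i^\T Q_i=\frac{m_i}2I$. Indeed, the entries of $\q(t)\q(t)^\T$ are trigonometric polynomials of degree at most $2N_2<m_i$. Their average over $m_i$ equally spaced times therefore equals their average over $[0,T]$.

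\item\label{f4} For any sampling times, the vectors
\[
\V_0=\X-\frac1\eta\sum_i\Del_i,\qquad \V_i=\frac1\eta\Del_i-\frac1{\sigma_i^2}Q_i^\T\Z_i\quad(1\le i\le k)
\]
are uncorrelated with all the samples, so $\hat\V_0=\hat\V_i=0$. Indeed, $\E[\V_0\Y_i^\T]$ and $\E[\V_i\Y_i^\T]$ both equal $Q_i^\T-Q_i^\T=0$, and $\V_i$ is independent of the samples of the other signals.
\end{enumerate}
The vectors in Fact \ref{f4} are the negative gradients of the joint log-density with respect to $\X,\X_1,\dots,\X_k$. This explains their choice but is not used.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of \eqref{aL} and \eqref{bL}}\label{sec:low}
Put
\[
a=\E\|\hat\X\|^2,\qquad d_i=\frac1\eta\E\|\hat\Del_i\|^2,\qquad z_i=\frac1{\sigma_i^2}\E\|\hat\Z_i\|^2 .
\]
The coordinates of $\X$, $\Del_i/\sqrt\eta$ and $\Z_i/\sigma_i$, for $1\le i\le k$, form an orthonormal basis of a space containing the samples. The samples span a subspace of dimension $m$, since each has its own noise term. The squared lengths of the projections of the basis elements add up to the trace of the projection, which is this dimension. Hence
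\begin{equation}
a+\sum_i(d_i+z_i)=m.\label{count}
\end{equation}

Define $a_i',d_i',z_i'$ like $a,d_i,z_i$, but projecting onto the span of the coordinates of $\Y_i$ alone. The same count gives $a_i'+d_i'+z_i'=m_i$. Also $d_i'=\eta a_i'$, because $\Del_i-\eta\X$ is uncorrelated with $\Y_i$. Thus
\begin{equation}
a_i'=m_i-d_i'-z_i'=\frac{m_i-z_i'}{1+\eta}.\label{single}
\end{equation}
Projecting onto a smaller subspace cannot give a greater length, so
\begin{equation}
d_i\ge d_i',\qquad z_i\ge z_i'\ge\frac{m_i\sigma_i^2}{(1+\eta)N+\sigma_i^2}=m_i-(1+\eta)\gamma_i .\label{mono}
\end{equation}
In the last inequality we projected each $Z_{ij}/\sigma_i$ onto the single sample $Y_{ij}$ and used Fact \ref{f1}. From \eqref{count}--\eqref{mono},
\begin{equation}
a=\sum_i(m_i-d_i-z_i)\le\sum_i a_i'\le\gamma .\label{gain}
\end{equation}
By \eqref{Da}, this is \eqref{aL}.

Next, $\hat\V_0=0$ says that $\sum_i\hat\Del_i=\eta\hat\X$. Expanding the squares and using \eqref{count}, \eqref{mono} and \eqref{gain}, we get
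\begin{align*}
\sum_i\E\|\hat\X+\hat\Del_i\|^2&=(k+2\eta)a+\eta\sum_id_i=(k+\eta)a+\eta\sum_i(m_i-z_i)\\
&\le\big(k+\eta+\eta(1+\eta)\big)\gamma=\big((1+\eta)^2+k-1\big)\gamma .
\end{align*}
By \eqref{Db}, this is \eqref{bL}.

Under Scheme L the samples are orthogonal by Fact \ref{f2}, so a projection onto their span is the sum of the projections onto the individual samples. Now $\Del_i$ is correlated only with $\Y_i$, and $Z_{ij}$ only with $Y_{ij}$. Hence all the inequalities in \eqref{mono} are equalities, and so are \eqref{aL} and \eqref{bL}. \qed

\subsection{Proof of \eqref{aH} and \eqref{bH}}\label{sec:high}
For random vectors in $\mathbb R^{2N}$, let $\langle\U,\V\rangle=\frac1{2N}\E[\U^\T\V]$. Then $\Da=N\langle\R,\R\rangle$ and $\Db=N\sum_i\langle\R_i,\R_i\rangle$. The vectors $\V_1,\dots,\V_k$ are orthogonal, and by Fact \ref{f1},
\[
\langle\V_i,\V_i\rangle=\phi_i,\qquad \langle\V_0,\V_i\rangle=-\frac1\eta,\qquad\langle\V_0,\V_0\rangle=1+\frac k\eta .
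\]
Therefore $\W=\V_0+\sum_i\V_i/(\eta\phi_i)$ is orthogonal to $\V_1,\dots,\V_k$, and $\langle\W,\W\rangle=\langle\W,\V_0\rangle=\psi$.

By Fact \ref{f4}, the estimates are orthogonal to all these vectors. Hence
\[
\langle\R,\W\rangle=\langle\X,\W\rangle=1,\qquad
\langle\R_i,\V_i\rangle=\langle\X_i,\V_i\rangle=1,\qquad
\langle\R_i,\W\rangle=\langle\X_i,\W\rangle=\frac1{\eta\phi_i},
\]
where the last value uses $\langle\X_i,\V_0\rangle=0$ and $\langle\X_i,\V_l\rangle=0$ for $l\neq i$. Apply Bessel's inequality to $\R$ with the vector $\W$, and to $\R_i$ with the orthogonal pair $\V_i,\W$:
\begin{equation}
\langle\R,\R\rangle\ge\frac1\psi,\qquad \langle\R_i,\R_i\rangle\ge\frac1{\phi_i}+\frac1{\eta^2\psi\,\phi_i^2}.\label{bessel}
\end{equation}
The first inequality is \eqref{aH}. Summing the second over $i$ gives \eqref{bH}, since $\eta^2\psi=\eta(\eta+k)-\Phi_{-1}$.

Under Scheme H, substitute $\Del_i=\X_i-\X$ and $\Z_i=\Y_i-Q_i\X_i$ in Fact \ref{f4}. By Fact \ref{f3},
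\[
\V_0=\Big(1+\frac k\eta\Big)\X-\frac1\eta\sum_i\X_i,\qquad
\V_i=\phi_i\X_i-\frac1\eta\X-\frac1{\sigma_i^2}Q_i^\T\Y_i .
\]
Subtracting from each side its estimate, we find
\[
\V_0=\Big(1+\frac k\eta\Big)\R-\frac1\eta\sum_i\R_i,\qquad \V_i=\phi_i\R_i-\frac1\eta\R,
\qquad\text{and so}\qquad \W=\psi\R .
\]
Thus $\R$ is a multiple of $\W$, and $\R_i$ lies in the span of $\V_i$ and $\W$. Both inequalities in \eqref{bessel} are then equalities. This completes the proof of Theorems \ref{thm:a} and \ref{thm:b}. \qed

\subsection{Proof of Corollary \ref{cor}}\label{sec:cor}
By the Cauchy--Schwarz inequality, $\Phi_{-1}\ge k^2/\Phi_1$, with equality exactly when the $\phi_i$ coincide. So $N/\psi$ is at least the second term of \eqref{old}, with equality exactly when the ratios $m_i/\sigma_i^2$ coincide. Theorem \ref{thm:a} now gives \eqref{old} and both sufficient conditions for equality.

For necessity, it remains to check that \eqref{aL} is strict when $m_1>2N_2$. Equality in \eqref{gain} would force the projection of each $Z_{1j}$ onto the span of $\Y_1$ to be a nonzero multiple of $Y_{1j}$. This projection, like $Z_{1j}$, is orthogonal to $Y_{1l}$ for $l\ne j$. The $\q(t_{1j})$ would then be $m_1>2N_2\ge2N$ orthogonal nonzero vectors in $\mathbb R^{2N}$, which is impossible. \qed

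\end{document}
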